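# An arithmetic criterion for identifying the regression lines in semiparametric mixtures of experts

Claude

*Autonomous unpublished manuscript*

## Abstract

In the semiparametric mixture of experts (MoE) model, each expert has its own nonparametric Gaussian scale mixture error. The known identifiability theorem assumes a separation condition that fails on the class over which the likelihood is maximized. We ask whether the regression lines remain identifiable on that class, and find that the answer depends on the arithmetic of their intercepts. The problem reduces exactly to groups of parallel experts with proportional gates. The $K$ intercepts of such a group are locally identified for all error distributions if and only if two conditions hold: they are commensurable or $K\le3$, and no midpoint of two of them is an integer affine combination of the others. For $K\ge4$, these configurations form a dense set of Lebesgue measure zero. For almost every configuration, $K-3$ lines, and no more, can slide without changing the distribution of the data, even with Student's $t$ errors and no redundant expert. We also determine which pairs of configurations can generate the same density, apart from those with a Liouville ratio of spacings.

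## 1 Introduction

The mixture of experts (MoE) model of Jacobs et al. (1991) describes a heterogeneous population by several regression lines and a gating network that allocates observations among them. The fitted lines are usually the main object of interpretation. To protect them against heavy tails, Oh, Lachos and Seo (2026) give each expert an unspecified Gaussian scale mixture error and estimate its mixing distribution by nonparametric maximum likelihood.

Their identifiability theorem rests on their Assumption (A3): for any two distinct admissible error distributions, the ratio of the characteristic functions tends to zero or infinity. No convex class with two members has this property. If $\Psi'/\Psi\to0$, then the ratio of $(\Psi+\Psi')/2$ to $\Psi$ tends to $1/2$. The likelihood, however, is maximized over a convex class, so the true model has competitors that the theorem does not cover.

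A competitor that only redistributes probability among the same lines leaves the regression coefficients intact. We ask when a competitor can have *different lines*.

We first solve this problem for mixtures without covariates, where each line is a single centre. Theorem 1 gives a finite test of whether two sets of centres can generate the same density. Theorem 2 classifies all the sets that are locally identified. For example, $\{0,1,\sqrt2\}$ and $\{0,1,3,4\}$ are locally identified whatever the errors are, whereas $\{0,1,2\}$, $\{0,1,3,7\}$ and $\{0,1,3,\sqrt{17}\}$ are not. Theorem 3 finds how many centres can move in a typical configuration. Theorem 4 reduces the MoE model exactly to this setting.

Section 2 fixes the model and reviews related work. Section 3 states the results, Section 4 gives examples, and Section 5 discusses their scope. The proofs are in the appendices.

## 2 Literature Review

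### 2.1 Gaussian scale mixtures and mixture of experts

We parametrize by the variance $v=\sigma^2$. For a probability measure $G$ on $(0,\infty)$, the Gaussian scale mixture density and its characteristic function are
$$
f(y;G)=\int v^{-1/2}\phi(y/\sqrt v)\,dG(v),\qquad \Psi_G(t)=\int e^{-vt^2/2}\,dG(v).
$$
This class contains the normal, $t$, Laplace and logistic distributions (Andrews and Mallows, 1974). We also write $\Psi_H$ and $\Psi_h$ for the transforms of a finite measure $H$ and an integrable function $h$.

Given covariates $U=u\in\mathbb R^p$, the semiparametric MoE density is
$$
p(y\mid u)=\frac1{D(u)}\sum_{k=1}^K e^{\gamma_k+a_k^\top u}f(y-\mu_k-b_k^\top u;G_k),\qquad D(u)=\sum_{k=1}^K e^{\gamma_k+a_k^\top u},\tag{1}
$$
with $(\gamma_K,a_K)=0$. Without covariates it becomes
$$
f(y)=\sum_{k=1}^K\pi_k f(y-\mu_k;G_k),\qquad \pi_k>0,\quad \mu_1,\dots,\mu_K\text{ distinct}.\tag{2}
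$$
We call (2) a *representation* of $f$ with *configuration* $C=\{\mu_1,\dots,\mu_K\}$. The *order* of $f$ is the least $K$ in any representation.

### 2.2 Identifiability

Ordering components by the decay of a transform goes back to Teicher (1963). Holzmann, Munk and Gneiting (2006) used it for elliptical families, and Oh, Lachos and Seo (2026) used it for (1) and (2). Jiang and Tanner (1999) treated parametric MoE models. Hunter and Young (2012) and Ma et al. (2018) treated mixtures of regressions with unspecified errors and constant mixing proportions.

Bordes, Mottelet and Vandekerkhove (2006) and Hunter, Wang and Hettmansperger (2007) studied translates of one unknown symmetric density. Xiang, Yao and Seo (2016) identified (2) when $K\le3$ and all the $G_k$ coincide. Like Butucea and Vandekerkhove (2014), we exploit symmetry through the imaginary part of a characteristic function.

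The closest recent work concerns infinite location-scale mixtures. Le et al. (2026) derive non-identifiability from the heat equation when the parameter set has interior. Nguyen and Nguyen (2026) use Brownian exit distributions to describe all signed measures on a prescribed compact set whose Gaussian mixture vanishes. Their examples include a non-identifiable support with three branches.

Those results concern uniqueness of the whole mixing measure, which can fail while every centre stays fixed. To exchange one configuration for another, the signed measure must have a *prescribed sign* on each line $\{\mu\}\times(0,\infty)$ that the two do not share. This constraint produces the arithmetic conditions below, which to our knowledge are new.

Our constructions use three ideas from the theory of the heat equation. The series in Lemma 3 is that of Tychonoff (1935), as used in control theory by Laroche, Martin and Rouchon (2000). The interpolation in Lemma 4 is a form of the moment method of Fattorini and Russell (1971). The role of Diophantine approximation when the equation is observed or controlled at one point was found by Dolecki (1973).

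## 3 Proposed Criterion

### 3.1 Mixtures of Gaussian scale mixtures

Under (A3), one error distribution dominates at high frequencies and can be peeled off. Without it, ratios of characteristic functions need not converge. They are nevertheless almost constant on suitable long intervals, which gives the following substitute. A trigonometric polynomial here is a finite sum $\sum_\omega \kappa_\omega e^{i\omega t}$ with arbitrary real frequencies.

**Lemma 1.** *Let $H_1,\dots,H_N$ be nonzero finite positive measures on $[0,\infty)$, and let $P_1,\dots,P_N$ be trigonometric polynomials. Let $T=\mathbb R$, or $T=\tau\mathbb Z$ with $\tau>0$. If $\sum_jP_j\Psi_{H_j}=0$ on $T$, then $\sum_jc_jP_j=0$ on $T$ for some probability vector $(c_1,\dots,c_N)$.*

**Lemma 2.** *Let $C,\tilde C\subset\mathbb R$ be finite and nonempty, and let all measures below be as in Lemma 1.*

*(a) The functions $e^{ixt}\Psi_{H_x}(t)$, $x\in C$, are linearly independent.*

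*(b) If $\Psi_H(t)\sum_{x\in C}\pi_xe^{ixt}=\sum_{x\in\tilde C}e^{ixt}\Psi_{\tilde H_x}(t)$ for all $t$, with every $\pi_x>0$, then $C\subseteq\tilde C$.*

*Proof.* See Appendix A for both lemmas. ∎

For a finite set $F\subset\mathbb R$, let
$$
\Lambda(F)=\Big\{\sum_{z\in F}n_zz:\ n_z\in\mathbb Z,\ \sum_{z\in F}n_z=1\Big\},\qquad\Lambda(\emptyset)=\emptyset .
$$
The *ratio* of three distinct points is $(z_3-z_1)/(z_2-z_1)$. We call $F$ *commensurable* if all its ratios are rational, which is automatic when $|F|\le2$. A nonempty commensurable set satisfies $\Lambda(F)=z_0+d(F)\mathbb Z$ for any $z_0\in F$, with $d(F)=0$ for a singleton and $d(F)>0$ otherwise.

An irrational $\theta$ is *not* a Liouville number exactly when $|\sin(n\pi\theta)|\ge cn^{-\kappa}$ for some $c,\kappa>0$ and all $n\ge1$. Liouville numbers are transcendental and form a null set.

Two configurations $C$ and $\tilde C$, of any sizes, are *confusable* if some density has a representation with each of them. Let $F$ be commensurable, with $C\cap\tilde C\subseteq F\subsetneq C\cup\tilde C$. Two points $x,y\in(C\cup\tilde C)\setminus F$, possibly equal, are *linked over $F$* if $F\ne\emptyset$ and either

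- they belong to the same configuration and $(x+y)/2\in\Lambda(F)$, or
- they belong to different configurations and $x-y\in2d(F)\mathbb Z$.

We call such an $F$ an *obstruction* if no points are linked over it.

**Theorem 1.** *Confusable configurations have no obstruction. Conversely, suppose that $C$ and $\tilde C$ have no obstruction and that no ratio in $C\cup\tilde C$ is a Liouville number. Then they are confusable, and all the variance distributions can be supported in any prescribed interval $[v_0,v_1]$ with $0<v_0<v_1$.*

*Proof.* See Appendix B. ∎

The links have a geometric meaning. The reflections about the points of $F$ generate a group, consisting of the reflections about $\Lambda(F)$ and the translations by $2d(F)\mathbb Z$. Components centred in $F$ can absorb a pair of mirror images, or carry another component along one of these translations. Theorem 1 says that a confusion must use one of these two moves as long as the group is discrete.

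### 3.2 Local identifiability of the centres

By Theorem 1, even three centres can be confused with a distant configuration (Example 2). We therefore turn to local identifiability. Call $C=\{\mu_1,\dots,\mu_K\}$ *rigid* if there is an $\varepsilon>0$ such that no other configuration $\{\tilde\mu_1,\dots,\tilde\mu_K\}$ with $\max_k|\tilde\mu_k-\mu_k|<\varepsilon$ is confusable with $C$. The radius $\varepsilon$ is thus uniform over all weights and error distributions.

**Conditions.**

- **(R1)** $K\le3$, or $C$ is commensurable.
- **(R2)** $(\mu_j+\mu_k)/2\notin\Lambda(C\setminus\{\mu_j,\mu_k\})$ for all $j\ne k$.

The next theorem covers every configuration, including those with Liouville ratios.

**Theorem 2.** *A configuration $C$ is rigid if and only if (R1) and (R2) hold.*

*If either condition fails, then for every $v_0>0$ and all sufficiently small $\eta>0$ there is a single density with the following properties:*

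1. *It has order $K$, and has a representation with configuration $C$ and equal weights.*
2. *It has $K$-component representations with configurations $C_m\ne C$, where $C_m\to C$ and the weights tend to $1/K$.*
3. *All the variance distributions in these representations are supported in $[v_0,v_0+\eta]$.*

*Proof.* See Appendix C. ∎

The failure therefore occurs with nearly Gaussian errors and without a redundant component. In the construction, the true variance distributions satisfy (A3) among themselves. Assuming (A3) only for the true model does not restore identifiability.

For $K\le2$ every configuration is rigid. For $K=3$ the only exceptions are the equally spaced ones. For $K\ge4$ the rigid configurations form a null set by (R1), and yet they are dense. To see this, take $\mu_k=n_k/p_k$ with distinct odd primes $p_k\nmid n_k$. The prime $p_j$ divides the denominator of $(\mu_j+\mu_k)/2$, but not that of any integer combination of the other centres.

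**Theorem 3.** *Let $K\ge4$.*

*(a) If (R2) holds, every $K$-point configuration that is sufficiently close to $C$ and confusable with it shares at least three points with $C$.*

*(b) Suppose that the ratio of $\mu_1,\mu_2,\mu_3$ is irrational and not a Liouville number. For any $\nu>0$ and any positive weights, there is a mixture of scaled $t_\nu$ densities with configuration $C$ that has order $K$ and the following property. It has a representation with centres $\mu_1,\mu_2,\mu_3,\tilde\mu_4,\dots,\tilde\mu_K$ for every $(\tilde\mu_4,\dots,\tilde\mu_K)$ in a neighbourhood of $(\mu_4,\dots,\mu_K)$.*

The hypotheses of both parts hold for almost every $C$. The largest number of centres that can slide is then exactly $K-3$. For three components there is also a global statement.

**Corollary 1.** *A density of order three that is not symmetric about any point has only finitely many three-point configurations.*

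*Proof.* See Appendix C for Theorem 3 and Corollary 1. ∎

### 3.3 Semiparametric mixture of experts

We keep only the first two assumptions of Oh, Lachos and Seo (2026).

**Assumptions.**

- **(A1)** The support of $U$ has nonempty interior.
- **(A2)** No two experts have the same $(\mu_k,b_k)$.

A *cell* is a maximal set of experts with the same gate slope $a$ and the same regression slope $b$. Its experts are parallel and have proportional gates. Define
$$
Q_{a,b}(y)=\sum_{k:\,(a_k,b_k)=(a,b)}e^{\gamma_k}f(y-\mu_k;G_k),
$$
with $Q_{a,b}=0$ if there is no such cell.

Let $\Theta$ collect all the $(\gamma_k,a_k,\mu_k,b_k)$. The lines are *locally identified* if every $K$-expert model with $\tilde\Theta$ in some neighbourhood of $\Theta$, arbitrary $\tilde G_k$, and the same conditional distribution has $(\tilde\mu_k,\tilde b_k)=(\mu_k,b_k)$ for all $k$.

**Theorem 4.** *Assume (A1).*

*(a) Two models (1) satisfying (A2), with any numbers of experts, have the same conditional distribution on the support of $U$ if and only if there are $\lambda>0$ and $\rho\in\mathbb R^p$ with $\tilde Q_{a+\rho,b}=\lambda Q_{a,b}$ for all $(a,b)$.*

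*(b) Fix $(a_k,\mu_k,b_k)_{k\le K}$ satisfying (A2). The lines are locally identified for all gate intercepts and all $G_1,\dots,G_K$ if and only if the intercepts within every cell form a configuration satisfying (R1) and (R2).*

*Proof.* See Appendix D. ∎

In particular, the set of regression slopes is always identified. Parallel experts cause no difficulty unless their gates are also proportional.

## 4 Examples

**Example 1 (why the order matters).** For $|\arg z|<\pi/4$, the function $e^{-z|t|}$ equals $\Psi_h(t)$ with $h(v)=z(2\pi v^3)^{-1/2}e^{-z^2/(2v)}$. Consider the equal mixture of Cauchy densities with centres $-1,0,1$ and scales $3,1,3$. Its characteristic function is $\{e^{-|t|}+2\operatorname{Re}e^{-(3+i)|t|}\}/3$. With $w=1/v$, this is the transform of
$$
\tfrac13(2\pi v^3)^{-1/2}\big\{e^{-w/2}+2e^{-4w}(3\cos3w+\sin3w)\big\}.
$$
For $w\le0.6$ the trigonometric factor is positive, and for $w\ge0.6$ we have $e^{3.5w}>2\sqrt{10}$. The function is therefore positive, so this three-component mixture has order one. The order statements in Theorems 2 and 3 exclude this kind of redundancy.

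**Example 2 (a centre can jump).** By Theorem 1, $\{0,1,\sqrt2\}$ and a different configuration $\{0,1,x\}$ are confusable exactly when $x\in\sqrt2+2\mathbb Z$. For these $x$, the only candidate obstruction is $\{0,1\}$, and $x$ is linked to $\sqrt2$ over it. For integer $x$, the set $\{0,1,x\}$ is an obstruction. For all other $x$, the set $\{0,1\}$ is an obstruction.

**Example 3 (the Liouville hypothesis cannot be dropped from Theorem 1).** Choose an irrational $\theta$ with $|\sin(q_m\pi\theta)|\le e^{-q_m^3}$ along integers $q_m\to\infty$. The configurations $\{0,1,\theta,\sqrt2\}$ and $\{0,1,\theta,x\}$ have no obstruction, since their intersection is incommensurable. If they are confusable, the imaginary parts of the characteristic functions at $q_m\pi$ give
$$
\big|\sin(q_m\pi\sqrt2)\Psi_H(q_m\pi)-\sin(q_m\pi x)\Psi_{\tilde H}(q_m\pi)\big|\le e^{-q_m^3}
$$
for nonzero positive measures $H,\tilde H$. The first term has modulus at least $cq_m^{-1}e^{-Mq_m^2}$ for some $c,M>0$. Hence $\sin(q_m\pi x)$ has the sign of $\sin(q_m\pi\sqrt2)$ for all large $m$. The functions $\operatorname{sign}\sin(q_m\pi x)$ converge weakly to zero on bounded intervals, so this can happen only for a null set of $x$.

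## 5 Discussion

With unrestricted Gaussian scale mixture errors, the MoE model identifies its cells. Local identifiability of the lines within a cell is decided by (R1) and (R2). This is consistent with the theorem of Oh, Lachos and Seo (2026), which imposes (A3) on both representations.

Cells with several experts are exceptional in the full parameter space of (1). They are unavoidable in two standard submodels: mixtures without covariates, and regressions with a common slope, latent intercepts and constant mixing proportions. In these submodels with $K\ge3$, no estimator of the intercepts is consistent at every parameter value, even when the order is known and the scales are bounded above and below.

Three questions remain open. The converse in Theorem 1 leaves out Liouville ratios, where Example 3 shows that a finer criterion is needed. Our constructions give no sharp bound on how far a line can move for a given density. We have also not studied estimation rates at rigid configurations.

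## Appendix A: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Put $w_j=\Psi_{H_j}/\sum_l\Psi_{H_l}$ and $w=(w_1,\dots,w_N)$. For $t>0$, let $(Z,V)$ have the distribution
$$
\Pr\nolimits_t(Z=j,\ V\in dv)\propto e^{-vt^2/2}H_j(dv),
$$
and put $m(t)=\mathbb E_tV\ge0$. All moments of $V$ are finite, and differentiation under the integral gives
$$
w_j'(t)=-t\operatorname{Cov}_t(\mathbf 1_{\{Z=j\}},V),\qquad m'(t)=-t\operatorname{Var}_tV.
$$
By the Cauchy–Schwarz inequality, $w_j'(t)^2\le-t\,m'(t)/4$. Hence
$$
\int_1^\infty\|w'(t)\|^2\,\frac{dt}t\le\frac{N\,m(1)}4<\infty .
$$
Since the harmonic series diverges, $\liminf_{s\to\infty}\int_s^{s+n}\|w'\|^2=0$ for each fixed $n$. We can therefore choose intervals $I_n=[s_n,s_n+n]$ with $\int_{I_n}\|w'\|\le1/n$. Along a subsequence, $w(s_n)$ tends to a probability vector $c$, and then $\sup_{I_n}\|w-c\|\to0$.

Let $P=\sum_jc_jP_j$. On $T$ we have $P=\sum_j(c_j-w_j)P_j$, so $\sup_{T\cap I_n}|P|\to0$. Write $P=\sum_\omega\kappa_\omega e^{i\omega t}$ on $T$, using distinct characters of $T$. The average of a nontrivial character over $T\cap I_n$ is $O(1/n)$. The average of $|P|^2$ over $T\cap I_n$ thus tends to $\sum_\omega|\kappa_\omega|^2$, and this sum must be zero. (This last averaging step is the one in Appendix A of Oh, Lachos and Seo, 2026.) ∎

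**Proof of Lemma 2.** (a) Given a nontrivial relation with coefficients $\kappa_x$, discard the zero coefficients and apply Lemma 1 with $P_x=\kappa_xe^{ixt}$. This gives a nontrivial relation among distinct exponentials on $\mathbb R$, which is impossible.

(b) Apply Lemma 1, treating the left side as one term. We obtain
$$
c_*\sum_{x\in C}\pi_xe^{ixt}=\sum_{x\in\tilde C}c_xe^{ixt},
$$
with nonnegative coefficients that are not all zero. Setting $t=0$ shows that $c_*>0$. Every frequency in $C$ must therefore occur on the right. ∎

## Appendix B: Proof of Theorem 1

### B.1 Necessity

Suppose that $C$ and $\tilde C$ are confusable, so that
$$
\sum_{x\in C}e^{ixt}\Psi_{H_x}(t)=\sum_{x\in\tilde C}e^{ixt}\Psi_{\tilde H_x}(t)\tag{3}
$$
for nonzero finite positive measures. Let $F$ be commensurable, with $C\cap\tilde C\subseteq F\subsetneq C\cup\tilde C$. By Lemma 2(a), $C\cap\tilde C\ne\emptyset$, so we can write $\Lambda(F)=z_0+d\mathbb Z$. Let $T=(\pi/d)\mathbb Z$ if $d>0$, and $T=\mathbb R$ if $d=0$.

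Each point of $(C\cup\tilde C)\setminus F$ belongs to exactly one configuration. Put $(\xi_x,L_x)=(x-z_0,\Psi_{H_x})$ if $x\in C$, and $(\xi_x,L_x)=(z_0-x,\Psi_{\tilde H_x})$ if $x\in\tilde C$. Multiply (3) by $e^{-iz_0t}$ and take imaginary parts. The terms centred in $F$ vanish on $T$, leaving
$$
\sum_{x\notin F}\sin(\xi_xt)L_x(t)=0,\qquad t\in T.
$$
Lemma 1 gives a probability vector $c$ with
$$
\sum_{x\notin F}c_xe^{i\xi_xt}=\sum_{x\notin F}c_xe^{-i\xi_xt},\qquad t\in T.
$$
Choose $x$ with $c_x>0$. Its character has a positive total coefficient on the left, so it also occurs on the right. Thus $\xi_x+\xi_y\in2d\mathbb Z$ for some $y\notin F$. This says exactly that $x$ and $y$ are linked over $F$.

### B.2 Two constructions

For an entire function $E$, put $\|E\|_B=\sup_{t\in\mathbb C}|E(t)|e^{-B|t|}$. Let $\mathcal E$ be the ring of even entire functions that are real on $\mathbb R$ and satisfy $\|E\|_B<\infty$ for some $B>0$.

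We use two kinds of probability density. For $J=[v_0,v_1]\subset(0,\infty)$, and for $s,\nu>0$, let
$$
g_J(v)\propto e^{-(v-v_0)^{-2}-(v_1-v)^{-2}}\mathbf 1_{(v_0,v_1)}(v),\qquad g_s(v)\propto v^{-\nu/2-1}e^{-s/v}.
$$
The second is the variance density of a $t_\nu$ distribution with scale $(2s/\nu)^{1/2}$.

**Lemma 3.** *Let $g$ be $g_J$ or $g_s$, and let $B>0$. In the second case assume $2s/3\ge8B^2+1$. There is a constant $M$ such that every $E\in\mathcal E$ with $\|E\|_B<\infty$ satisfies $E\Psi_g=\Psi_h$ for a real function $h$ with*
$$
|h(v)|\le M\|E\|_B\mathbf 1_J(v)\quad\text{if }g=g_J,\qquad |h(v)|\le M\|E\|_B\,v^{-\nu/2-1}e^{-1/v}\quad\text{if }g=g_s.
$$

*Proof.* Write $E(t)=\sum_{m\ge0}\epsilon_mt^{2m}$ and define $h=\sum_m\epsilon_m2^mg^{(m)}$. Cauchy's estimate gives $|\epsilon_0|\le\|E\|_B$ and $|\epsilon_m|\le\|E\|_B\{eB/(2m)\}^{2m}$ for $m\ge1$.

Suppose that $g$ extends holomorphically to the disc $|z-v|\le r$, with modulus at most $S$ there. Then $|g^{(m)}(v)|\le S\,m!\,r^{-m}$. Since $m!/m^{2m}\le1/m!$ and $e^2/2<4$,
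$$
\sum_m|\epsilon_m|2^m|g^{(m)}(v)|\le\|E\|_B\,S\,e^{4B^2/r}.\tag{4}
$$

For $g_J$ and $v\in(v_0,v_1)$, let $\varrho=\min(v-v_0,v_1-v)$ and $r=\varrho/2$. We have $\operatorname{Re}\{(1+\zeta)^{-2}\}\ge2/9$ for $|\zeta|\le1/2$. Hence $S$ is at most a constant times $e^{-2/(9\varrho^2)}$, and (4) is bounded uniformly in $v$.

For $g_s$, let $r=v/2$. On that disc $\operatorname{Re}(1/z)\ge2/(3v)$. Hence $S$ is at most a constant times $v^{-\nu/2-1}e^{-2s/(3v)}$, and (4) gives the stated bound.

In both cases all derivatives of $g$ vanish at the ends of its support. Integration by parts gives $2^m\Psi_{g^{(m)}}(t)=t^{2m}\Psi_g(t)$. The bounds just proved are integrable, so we may sum under the integral to obtain $\Psi_h=E\Psi_g$. ∎

For a finite set $F$, let $\mathcal M(F)$ be the $\mathcal E$-module of functions
$$
\Delta(t)=\sum_{z\in F}e^{izt}E_z(t),\qquad E_z\in\mathcal E.
$$
Let $\|\Delta\|_{F,B}$ be the infimum of $\sum_z\|E_z\|_B$ over such expressions, and $\infty$ if there is none. By Lemma 3, adding $\Delta\Psi_g$ to a characteristic function amounts to a signed change in the variance distributions centred in $F$.

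**Lemma 4.**

*(a) Let $F$ be nonempty and commensurable. If $x-y\in2d(F)\mathbb Z$, then $e^{ixt}-e^{iyt}\in\mathcal M(F)$. If $(x+y)/2\in\Lambda(F)$, then $e^{ixt}+e^{iyt}\in\mathcal M(F)$, and for some $B$,*
$$
\big\|e^{i(x+\delta)t}+e^{i(y-\delta)t}-e^{ixt}-e^{iyt}\big\|_{F,B}=O(|\delta|),\qquad|\delta|\le1.
$$

*(b) Let $F$ consist of three points with irrational ratio $\theta$. Fix $x\in\mathbb R$ and put $\Delta_\delta=e^{i(x+\delta)t}-e^{ixt}$. For some $B$, we have $\|\Delta_\delta\|_{F,B}\to0$ along a sequence of nonzero $\delta\to0$.*

*(c) If in addition $\theta$ is not a Liouville number, then $\|\Delta_\delta\|_{F,B}=O(|\delta|)$ for $|\delta|\le1$, and $e^{iyt}\in\mathcal M(F)$ for every real $y$.*

*Proof.* (a) We use the identity
$$
e^{ixt}+e^{i(2m-x)t}=2\cos\{(x-m)t\}\,e^{imt}.\tag{5}
$$
The set of $m$ with $e^{imt}\in\mathcal M(F)$ contains $F$. By (5), it is invariant under reflection about each point of $F$, and hence under translation by $2d\mathbb Z$, where $d=d(F)$. If $d>0$, the set $F$ meets both $z_0+2d\mathbb Z$ and $z_0+d+2d\mathbb Z$, because its differences generate $d\mathbb Z$. Therefore $e^{imt}\in\mathcal M(F)$ for every $m\in\Lambda(F)$.

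If $m=(x+y)/2\in\Lambda(F)$, then (5) gives $e^{ixt}+e^{iyt}\in\mathcal M(F)$. The norm bound follows because $\|\cos\{(x-m+\delta)t\}-\cos\{(x-m)t\}\|_B=O(|\delta|)$ for large $B$.

If $x-y\in2d\mathbb Z$, choose $m,m'\in\Lambda(F)$ with $2m-x=2m'-y$, and subtract the two instances of (5).

(b) and (c). After translating and rescaling, assume that $F=\{0,1,\theta\}$. Fix $R$, let $|\delta|\le R$, and for $n\ge1$ define
$$
c_n=\frac{\sin\{(x+\delta)n\pi\}-\sin(xn\pi)}{\sin(\theta n\pi)},\qquad\text{so that}\qquad|c_n|\le\frac{2|\sin(n\pi\delta/2)|}{|\sin(n\pi\theta)|}.
$$
Suppose that $\sum_n|c_n|n^{-2r}<\infty$ for an integer $r\ge1$. With $\operatorname{sinc}z=(\sin z)/z$, put
$$
\begin{aligned}
E_\theta(t)&=\sum_{n\ge1}c_n\Big(\frac t{n\pi}\Big)^{2r}\{\operatorname{sinc}(t-n\pi)+\operatorname{sinc}(t+n\pi)\},\\
E_1(t)&=\frac{\sin\{(x+\delta)t\}-\sin(xt)-\sin(\theta t)E_\theta(t)}{\sin t},\\
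E_0(t)&=\cos\{(x+\delta)t\}-\cos(xt)-\cos(\theta t)E_\theta(t)-\cos(t)E_1(t).
\end{aligned}
$$
Since $|\operatorname{sinc}z|\le e^{|\operatorname{Im}z|}$, the function $E_\theta$ belongs to $\mathcal E$, and $\|E_\theta\|_2$ is at most a constant times $\sum_n|c_n|n^{-2r}$.

Also $E_\theta(n\pi)=c_n$, so the odd numerator of $E_1$ vanishes on $\pi\mathbb Z$. Thus $E_1$ is even and entire. Outside the unit discs centred on $\pi\mathbb Z$, $|\sin t|$ is bounded below, and inside them the maximum principle applies. Hence $\|E_1\|_B$ is at most a constant times the $B$-norm of its numerator.

Comparing real and imaginary parts for real $t$ gives $\Delta_\delta=E_0+e^{it}E_1+e^{i\theta t}E_\theta$. Consequently
$$
\|\Delta_\delta\|_{F,B}\le M\Big(|\delta|+\sum_n|c_n|n^{-2r}\Big),\tag{6}
$$
where $B$ depends only on $\theta,x,R$, and $M$ depends only on these and $r$.

For (b), let $q\to\infty$ through integers satisfying
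$$
|\sin(q\pi\theta)|=\min_{1\le n\le q}|\sin(n\pi\theta)|.
$$
Put $\delta=2(q\theta-l)$, where $l$ is the integer nearest to $q\theta$. Then $\delta\ne0$ and $\delta\to0$. We have $|\sin(n\pi\delta/2)|=|\sin(nq\pi\theta)|$, and
$$
|\sin(nq\pi\theta)|\le
\begin{cases}
n|\sin(q\pi\theta)|\le n|\sin(n\pi\theta)|,&n\le q,\\
q|\sin(n\pi\theta)|\le n|\sin(n\pi\theta)|,&n>q.
\end{cases}
$$
Thus $|c_n|\le2n$ along the sequence, while $c_n\to0$ for each fixed $n$. Dominated convergence in (6), with $r=2$, proves (b).

For (c), the bound $|\sin(n\pi\theta)|\ge cn^{-\kappa}$ gives $|c_n|\le(\pi/c)|\delta|n^{1+\kappa}$. Take $2r>\kappa+2$ in (6). For the last assertion, take $x\in F$ and $\delta=y-x$. ∎

### B.3 Sufficiency

Put $s_z=1$ on $C\setminus\tilde C$ and $s_z=-1$ on $\tilde C\setminus C$. We enlarge $F$ from $C\cap\tilde C$ to $C\cup\tilde C$. At each stage we keep bounded real functions $h_z$, $z\in F$, supported in $[v_0,v_1]$, and a nondegenerate compact interval $J\subseteq[v_0,v_1]$, with two properties:

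1. $\sum_{z\in F}e^{izt}\Psi_{h_z}(t)=0$.
2. For $z\in F\setminus(C\cap\tilde C)$, the function $s_zh_z$ is nonnegative everywhere and bounded away from zero on $J$.

Initially all $h_z=0$ and $J=[v_0,v_1]$.

Suppose that $F\ne C\cup\tilde C$. Then there is a set $A$ of one or two remaining points with $\sum_{x\in A}s_xe^{ixt}\in\mathcal M(F)$. If $F$ is commensurable, it is not an obstruction, so we take linked points and use Lemma 4(a). Otherwise $F$ contains a triple with an irrational, non-Liouville ratio, and Lemma 4(c) applies to any single point.

Lemma 3 gives bounded functions $k_z$, supported in $J$, with
$$
\sum_{x\in A}s_xe^{ixt}\Psi_{g_J}(t)=\sum_{z\in F}e^{izt}\Psi_{k_z}(t).
$$
Set $h_x=\eta s_xg_J$ for $x\in A$, and replace $h_z$ by $h_z-\eta k_z$ for $z\in F$. For small $\eta>0$, both properties hold for $F\cup A$ after $J$ is replaced by an interval in its interior.

When $F=C\cup\tilde C$, write each $h_z$ with $z\in C\cap\tilde C$ as the difference of two nonnegative functions on $[v_0,v_1]$ with positive integrals. Property 1 becomes (3). The two sides have the same total mass, as $t=0$ shows. Dividing by this mass gives the two representations. ∎

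## Appendix C: Proofs of Theorems 2 and 3 and Corollary 1

### C.1 Rigidity

Assume (R2). Choose $\varepsilon>0$ smaller than half the least gap in $C$, and with the following further property. For every nonempty commensurable $F\subseteq C$, no point of the closed discrete set
$$
\Lambda(F)\cup\big(C+2d(F)\mathbb Z\big)
$$
lies at a distance in $(0,\varepsilon)$ from any $(\mu_j+\mu_k)/2$, including $j=k$.

Let $\tilde C$ be confusable with $C$ and within $\varepsilon$ of it. Put $F=C\cap\tilde C=\{\mu_k:\tilde\mu_k=\mu_k\}$, which is nonempty by Lemma 2(a). We claim that
$$
F=C\quad\text{or}\quad F\text{ is incommensurable}.\tag{7}
$$

Suppose not, and let $F'=C\cap\Lambda(F)$. Then $F\subseteq F'\subsetneq C\cup\tilde C$, the set $F'$ is commensurable, and $\Lambda(F')=\Lambda(F)$. By the necessity part of Theorem 1, two points are linked over $F'$. There are three cases.

- *The points are $\mu_j$ and $\mu_k$.* If $j=k$, then $\mu_k\in\Lambda(F)$, although $\mu_k\notin F'$. If $j\ne k$, then (R2) fails, because $F\subseteq C\setminus\{\mu_j,\mu_k\}$.
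- *The points are $\tilde\mu_j$ and $\tilde\mu_k$.* Both have moved, so $\mu_j,\mu_k\notin F$. Their midpoint lies in $\Lambda(F)$ and within $\varepsilon$ of $(\mu_j+\mu_k)/2$, so the two midpoints are equal. If $j=k$, the point has not moved. If $j\ne k$, then (R2) fails.
- *The points are $\tilde\mu_j$ and $\mu_k$.* Then $\tilde\mu_j\in C+2d(F)\mathbb Z$ and $0<|\tilde\mu_j-\mu_j|<\varepsilon$, contrary to the choice of $\varepsilon$.

Each case is contradictory, so (7) holds. An incommensurable set has at least three points, which proves Theorem 3(a). Under (R1), every proper subset of $C$ is commensurable. Hence (R1) and (R2) imply rigidity.

### C.2 Limits of representations

In the next lemma, variance distributions may have mass at zero.

**Lemma 5.** *Suppose that $P_m\to P$ weakly, where each $P_m$ is a mixture of at most $N$ translated Gaussian scale mixtures. Along a subsequence the weights converge. So do the centres and variance distributions of the components with positive limiting weight, and these limits represent $P$.*

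*Proof.* Pass to a subsequence on which the weights converge. A component with positive limiting weight is eventually bounded by a constant multiple of $P_m$, so its laws are tight. Its centres are medians and hence bounded. The centred laws, those of $\sqrt{V_m}\,W$ with $W$ an independent standard normal, are therefore tight. Since
$$
\Pr(\sqrt{V_m}|W|>R)\ge\Pr(V_m>R^2)\Pr(|W|\ge1),
$$
the laws of $V_m$ are tight on $[0,\infty)$. Take convergent subsequences and pass to the limit in the characteristic functions. ∎

### C.3 Failure of rigidity

If (R1) fails, let $F\subset C$ be a triple with irrational ratio, and let $A$ consist of one other centre $x$, to be moved to $x+\delta$.

If (R1) holds and (R2) fails, let $A=\{x,y\}$ be a pair violating (R2), to be moved to $\{x+\delta,y-\delta\}$. In this case let $F=C\setminus A$, which is nonempty and commensurable.

Let $\Delta_\delta$ be the resulting change in $\sum_{z\in A}e^{izt}$. In both cases Lemma 4 gives $\|\Delta_\delta\|_{F,B}\to0$ along a sequence of nonzero $\delta\to0$.

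Put $J=[v_0,v_0+\eta]$. Give all centres weight $1/K$. Give the centres in $A$ the variance density $g_J$, and all the others the uniform density $g_*$ on $J$. Since $g_J$ is continuous and vanishes at $v_0$, we have $\Psi_{g_J}/\Psi_{g_*}\to0$, so these two distributions satisfy (A3).

By Lemma 3,
$$
\Delta_\delta\Psi_{g_J}=\sum_{z\in F}e^{izt}\Psi_{h_{z,\delta}},\qquad\operatorname{supp}h_{z,\delta}\subseteq J,\qquad\sup|h_{z,\delta}|\to0 .
$$
Move the centres in $A$, and replace $g_*$ by $g_*-h_{z,\delta}$ at each $z\in F$. The characteristic function of the mixture is unchanged. Far enough along the sequence, the new functions are positive on $J$, and their integrals tend to one. Absorbing these integrals into the weights gives the required representations.

It remains to check the order. As $\eta\to0$, the mixture converges weakly to $K^{-1}\sum_kN(\mu_k,v_0)$. By Lemma 2(b), this limit has no representation with fewer than $K$ centres. By Lemma 5, the mixture has order $K$ for all small $\eta$. This completes the proof of Theorem 2. ∎

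### C.4 Proof of Theorem 3(b)

Let $F=\{\mu_1,\mu_2,\mu_3\}$ and
$$
\Delta=\sum_{k\ge4}\pi_k\big(e^{i\tilde\mu_kt}-e^{i\mu_kt}\big),\qquad\delta=\max_{k\ge4}|\tilde\mu_k-\mu_k|\le1.
$$
Lemma 4(c) gives $\|\Delta\|_{F,B}=O(\delta)$, with $B$ depending only on $C$. Fix $s$ with $2s/3\ge8B^2+1$. Give the components $k\ge4$ the variance density $g_s$, and give the first three the density $g_{s'}$ with $0<s'\le1$.

By Lemma 3, $\Delta\Psi_{g_s}=\sum_{k\le3}e^{i\mu_kt}\Psi_{h_k}$ with $|h_k|\le M\delta g_{s'}$, where $M$ does not depend on the $\tilde\mu_k$. For small $\delta$, the functions $\pi_kg_{s'}-h_k$ are positive. Using them as the weighted variance densities at $\mu_1,\mu_2,\mu_3$ compensates exactly for moving the other centres.

We now choose $s'$ so that the order is $K$. As $s'\to0$, the mixture converges weakly to
$$
\sum_{k\le3}\pi_k\delta_{\mu_k}+\sum_{k\ge4}\pi_kf(y-\mu_k;g_s)\,dy,
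$$
where $\delta_{\mu_k}$ is a point mass. Consider any representation of this limit with variance distributions on $[0,\infty)$. Atoms occur only at centres, so its centres include $\mu_1,\mu_2,\mu_3$. Lemma 2(b), applied to the absolutely continuous parts, shows that they also include $\mu_4,\dots,\mu_K$. By Lemma 5, the order is $K$ for all small $s'$. ∎

### C.5 Proof of Corollary 1

Suppose that a density $f$ of order three has infinitely many distinct three-point configurations $C_m$. Apply Lemma 5 to these representations. The limiting representation has no variance mass at zero, since $f$ is a density. It has three distinct centres with positive weights, since the order is three.

Thus a subsequence of the $C_m$ converges to a configuration $C$ of $f$, with $C_m\ne C$. This $C$ is not rigid. By Theorem 2, after an affine change of variable, $C=\{-1,0,1\}$.

Apply Theorem 1 to $C$ and $C_m$ with $F=C$. Two moved points, possibly equal, must have an even integer as their sum. For large $m$, a moved point is not an integer, and the sum of the middle point and an outer point is close to $\pm1$. The outer points of $C_m$ are therefore $\pm r_m$, with $r_m\ne1$ and $r_m\to1$. The two configurations must share a point, so $C_m=\{-r_m,0,r_m\}$.

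The imaginary part of the characteristic function of $f$ consequently vanishes at every $\pi/r_m$. It is real analytic on $(0,\infty)$, and these zeros accumulate at $\pi$. Hence it vanishes identically, and $f$ is symmetric. ∎

## Appendix D: Proof of Theorem 4

**(a)** Suppose that $\tilde Q_{a+\rho,b}=\lambda Q_{a,b}$ for all $(a,b)$. Integrating over $y$ gives $\tilde D(u)=\lambda e^{\rho^\top u}D(u)$, so the two conditional densities agree.

Conversely, suppose that they agree. Let $\varphi_{a,b}(t)=\int e^{ity}Q_{a,b}(y)\,dy$. For $u$ in an open set,
$$
\tilde D(u)\sum_{a,b}e^{(a+itb)^\top u}\varphi_{a,b}(t)=D(u)\sum_{a,b}e^{(a+itb)^\top u}\tilde\varphi_{a,b}(t).
$$
Fix $t\ne0$. The functions $e^{\zeta^\top u}$, $\zeta\in\mathbb C^p$, are linearly independent on every open set. The terms with $\operatorname{Im}\zeta=tb$ are exactly those with regression slope $b$. The identity therefore holds separately for each $b$, and for all $u\in\mathbb R^p$. With $R=\tilde D/D$, Fourier uniqueness gives
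$$
R(u)\sum_ae^{a^\top u}Q_{a,b}=\sum_ae^{a^\top u}\tilde Q_{a,b}\quad\text{in }L^1(\mathbb R).\tag{8}
$$

For fixed $b$, different cells have disjoint sets of intercepts by (A2). By Lemma 2(a), the nonzero functions $Q_{a,b}$ are linearly independent. Choose a linear functional that equals one on one of them and zero on the others. Applying it to (8) shows that $R$ is a finite linear combination of real exponentials $e^{\zeta^\top u}$. Exchanging the two models shows the same for $1/R$.

Order the exponents lexicographically. In a product of two such sums, the term with the largest exponent and the term with the smallest exponent cannot cancel. Since $R\cdot(1/R)=1$, each factor has only one term. Thus $R(u)=\lambda e^{\rho^\top u}$ with $\lambda>0$. Comparing coefficients in (8) proves (a).

**(b)** Suppose that every cell has a rigid configuration. Consider a $K$-expert model with the same conditional distribution and with $\tilde\Theta$ close to $\Theta$. It satisfies (A2), so (a) applies.

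Since $\tilde a_K=0$, we have $\rho=-a_j$ for some $j$. Each $(\tilde a_k,\tilde b_k)$ therefore lies in the fixed finite set $\{(a_l-a_j,b_l):j,l\le K\}$. In a sufficiently small neighbourhood, this forces $(\tilde a_k,\tilde b_k)=(a_k,b_k)$ for all $k$. The finite set of cell labels is then invariant under translation by $(\rho,0)$, so $\rho=0$.

The two models thus have the same cells, and within each cell their intercepts are confusable. Rigidity gives $\tilde\mu_k=\mu_k$ for all $k$.

Conversely, suppose that some cell, of size $K'$, is not rigid. Take every $\gamma_k=0$, and give the experts of this cell the variance distributions from Theorem 2. Replace them by the $m$th alternative representation, with $e^{\tilde\gamma_k}=K'\tilde\pi_k$, and leave the other experts unchanged. Every $Q_{a,b}$ is preserved. Subtracting $\tilde\gamma_K$ from all gate intercepts restores the normalization. The resulting parameters converge to $\Theta$ and give the same conditional distribution, but they have different lines. The lines are therefore not locally identified. By Theorem 2, rigidity is equivalent to (R1) and (R2), which proves (b). ∎
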